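# A Short Convergence Proof for Error Feedback with Constant, Decreasing and Polyak Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback allows first-order methods to converge when their updates pass through a biased compressor. For the error feedback method EF21-P on convex problems, Anonymous (2024) proved twelve bounds, covering three stepsize rules, smooth and nonsmooth objectives, and exact and sampled subgradients. We give a shorter, self-contained proof of all twelve, for the full range of parameters and with equal or better constants. The descent inequality is the sum of an exact identity, familiar from extragradient methods, and one Cauchy–Schwarz inequality. A single summation then yields every bound. The Polyak stepsize needs no separate analysis, because it inherits the guarantee of every admissible constant stepsize.

## 1 Introduction

We study the finite-sum problem

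$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

under two standing assumptions.

**Assumption 1.** *Every $f_i:\mathbb R^d\to\mathbb R$ is convex.*

**Assumption 2.** *The minimum in (1) is attained at some point $x_\star$.*

The algorithm samples one summand per iteration. The deterministic setting is the case $n=1$, $f_1=f$, so in that setting the assumptions concern $f$ alone.

### 1.1 Error feedback

When $d$ is large, updates are often compressed before they are transmitted. Error feedback (Seide et al., 2014) stores the part lost in compression and adds it to the next update. Gruntkowska et al. (2023) wrote this mechanism in the equivalent form EF21-P. That form maintains an uncompressed iterate $x_k$ and an approximation $w_k$, at which subgradients are evaluated.

### 1.2 The existing proof

Anonymous (2024), henceforth *the source paper*, established rates for EF21-P with constant, decreasing and Polyak stepsizes. Its Theorems 1–3 are deterministic, and its Theorems 4–6 are their stochastic counterparts under interpolation.

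That proof derives one recursion for $\|x_k-x_\star\|^2$ and another for $\|x_k-w_k\|^2$. Each uses Young's inequality with its own free parameter. The recursions are combined with a weight found from a balance equation, and the two parameters are then tuned. Each stepsize rule is summed separately in each regime. The Polyak bounds turn out to equal the best constant-stepsize bounds, although they come from a different computation. We ask: *can one estimate and one summation do all of this work?*

### 1.3 Contributions

The rates and the Lyapunov function are those of the source paper. Our contribution is the proof, given in full in Appendices A and B.

**A descent inequality from one norm estimate.** The difference $\|x-x_\star\|^2-\|x-w_k\|^2$ is affine in $x$, so its change along a step is known exactly. The mismatch term $\langle g_k,x_k-w_k\rangle$, where $g_k$ is the subgradient, therefore needs no estimate of its own. Only the norm of the vector sent to the compressor has to be bounded.

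**One condition on the constants.** The argument needs a single scalar inequality, (5) below. It holds for every parameter choice of the source paper, and it is also necessary for the descent inequality.

**One summation for all stepsizes.** All twelve bounds follow by substitution into Lemma 2. The Polyak bound is the constant-stepsize bound minimized over the stepsize, which explains why they agree. The nonsmooth stochastic bounds hold without interpolation.

| Step | Source paper | This paper |
|---|---|---|
| Descent inequality | two coupled recursions, each with a Young inequality | one identity plus one Cauchy–Schwarz inequality |
| Best constants | two minimizations, one through Lemma 3 of Richtárik et al. (2021) | AM–GM in one variable |
| Summation arguments | six deterministic, repeated for the stochastic setting | one |
| Polyak stepsize | separate recursions; squared gaps and Cauchy–Schwarz in the nonsmooth case | comparison with a constant stepsize |

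Table 1: The two proofs. To express our results in the parameters of the source paper, we also use the scalar check in Appendix B.2.

### 1.4 Notations

Norms and inner products are Euclidean. We write $\mathrm E_k$ for the expectation conditional on everything that precedes iteration $k$. The horizon is $K\ge1$, and $\sum_k$ runs over $k=0,\dots,K-1$.

## 2 Related work

**Analyses of error feedback.** Stich et al. (2018) and Karimireddy et al. (2019) treat the method as a perturbation of an uncompressed virtual sequence and bound the perturbation separately. Islamov et al. (2025) use virtual iterates for distributed nonsmooth problems with constraints. Sokolov & Richtárik (2024) extend the source paper's nonsmooth analysis to several workers, keeping its Lyapunov function and tuned constants. The source paper's argument is the simplest earlier proof of these bounds that we know.

**Tight Lyapunov functions.** Berg Thomsen et al. (2025; 2026) use performance estimation to find exact rates for smooth, strongly convex problems with constant stepsizes. The tuned constants $A_\star,B_\star$ of Section 4 also appear in their single-worker Lyapunov function and optimal stepsize.

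**Extragradient methods.** Identity (10) below is standard in the analysis of extragradient and hybrid proximal extragradient methods (Korpelevich, 1976; Solodov & Svaiter, 1999). Those methods also move one point along a direction computed at another. The identity suits EF21-P because it contains $\|x_{k+1}-w_k\|^2$, which is exactly the quantity that controls the next compression error.

**Polyak stepsizes.** It is classical that this rule optimizes a one-step bound (Polyak, 1987; Hazan & Kakade, 2019), and the source paper derives its version in that way. We use the same property as a comparison, without evaluating the optimum. The positive part in (4), which removes the need for interpolation, is taken from work on uncompressed SGD by Garrigos et al. (2023) and Gower et al. (2025). The latter also treat the smooth and nonsmooth cases together through a bound of the form (9).

## 3 EF21-P and assumptions

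EF21-P starts from arbitrary $x_0,w_0\in\mathbb R^d$. At iteration $k$ it draws $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past. It selects $g_k\in\partial f_{i_k}(w_k)$ and $\gamma_k\ge0$ as functions of $i_k$ and the past, and sets

$$x_{k+1}=x_k-\gamma_kg_k,\qquad w_{k+1}=w_k+\mathcal C_k(x_{k+1}-w_k). \tag{2}$$

**Assumption 3.** *One of the following holds.*

1. (**Nonsmooth case**). *The subgradients satisfy $\|g_k\|\le G$. In this case we put $L=0$.*
2. (**Smooth case**). *Every $\nabla f_i$ is $L$-Lipschitz with $L>0$, and $\nabla f_i(x_\star)=0$. In this case we put $G=0$.*

The interpolation condition $\nabla f_i(x_\star)=0$ is automatic when $n=1$. Our $L$ is called $L_1$ in the source paper.

**Assumption 4.** *For some $\alpha\in(0,1]$, conditionally on everything that precedes the draw of $\mathcal C_k$,*

$$\mathrm E\,\|\mathcal C_k(v)-v\|^2\le(1-\alpha)\|v\|^2\qquad\text{for all }v\in\mathbb R^d. \tag{3}$$

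Write $\Delta_k=f_{i_k}(w_k)-f_{i_k}(x_\star)$. The *Polyak stepsize* with parameter $B>0$ is

$$\gamma_k=\frac{\max\{\Delta_k,0\}}{B\|g_k\|^2},\qquad\text{with }\gamma_k=0\text{ if }g_k=0. \tag{4}$$

In the source paper either $n=1$ or $x_\star$ minimizes every $f_i$. Then $\Delta_k\ge0$, and (4) is the rule used there.

## 4 Analysis for convex, deterministic and stochastic optimization

Call a pair $A,B>0$ *admissible* if

$$\frac1{1+A}+\frac1B\le\frac1{1+(1-\alpha)A}. \tag{5}$$

Define the Lyapunov function and the progress of a stepsize $t$ by

$$V_k=\|x_k-x_\star\|^2+A\|x_k-w_k\|^2,\qquad \varphi_k(t)=2t\Delta_k-Bt^2\|g_k\|^2.$$

**Lemma 1** (**Descent inequality**). *Under Assumptions 1, 2 and 4, every admissible pair satisfies*

$$\mathrm E_k[V_{k+1}]\le V_k-\mathrm E_k[\varphi_k(\gamma_k)].$$

**The constants of the source paper.** For $\lambda,\theta>0$ with $(1-\alpha)(1+\theta)<1$, the source paper takes

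$$A=\frac1{\lambda\,(1-(1-\alpha)(1+\theta))},\qquad B=1+\lambda+(1-\alpha)A\Big(1+\frac1\theta\Big). \tag{6}$$

All these pairs are admissible (Appendix B.2). Every result below therefore holds with the same $V_0$ and $B$ as in the source paper.

**Optimal choice of $A$ and $B$.** Let $\alpha<1$ and $r=\sqrt{1-\alpha}$. Condition (5) says that $B\ge(1+r^2+r^2A+1/A)/\alpha$. By AM–GM, the smallest $B$ is attained at

$$A_\star=\frac1r,\qquad B_\star=\frac{1+r}{1-r}.$$

These are the tuned constants of the source paper.

Summing Lemma 1 gives the bound from which all the rates follow.

**Lemma 2** (**One bound for all stepsizes**). *Let Assumptions 1–4 hold and let $(A,B)$ be admissible. Fix numbers $t_0\ge t_1\ge\dots\ge t_{K-1}>0$ with $BLt_0<1$. If EF21-P is run either with $\gamma_k=t_k$ or with the Polyak stepsize (4), then*

$$\mathrm E\left[f\left(\frac{\sum_kt_kw_k}{\sum_kt_k}\right)-f(x_\star)\right]\le\frac{V_0+BG^2\sum_kt_k^2}{2(1-BLt_0)\sum_kt_k}. \tag{7}$$

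The Polyak iterates do not depend on the numbers $t_k$. They therefore satisfy (7) for all such sequences at once.

## 5 Theorems for constant, decreasing and Polyak stepsizes

Throughout this section, Assumptions 1–4 hold and $(A,B)$ is any admissible pair, for example (6). Put $\hat w_K=\frac1K\sum_kw_k$. For $n=1$ the next three theorems give Theorems 1–3 of the source paper. For general $n$ they give its Theorems 4–6.

### 5.1 Constant stepsize

**Theorem 1** (**Constant stepsize**). *Let $\gamma_k=\gamma>0$.*

1. (**Nonsmooth case**). $\displaystyle \mathrm E[f(\hat w_K)-f(x_\star)]\le\frac{V_0}{2\gamma K}+\frac{BG^2\gamma}{2}.$
2. (**Smooth case**). *If $\gamma<1/(BL)$, then* $\displaystyle \mathrm E[f(\hat w_K)-f(x_\star)]\le\frac{V_0}{2\gamma(1-BL\gamma)K}.$

### 5.2 Decreasing stepsize

**Theorem 2** (**Decreasing stepsize**). *Let $\gamma_k=\gamma_0/\sqrt{k+1}$ with $\gamma_0>0$, and put $\bar w_K=\sum_k\gamma_kw_k/\sum_k\gamma_k$.*

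1. (**Nonsmooth case**). $\displaystyle \mathrm E[f(\bar w_K)-f(x_\star)]\le\frac{V_0+2BG^2\gamma_0^2\log(K+1)}{2\gamma_0\sqrt K}.$
2. (**Smooth case**). *If $\gamma_0\le1/(2BL)$, then* $\displaystyle \mathrm E[f(\bar w_K)-f(x_\star)]\le\frac{V_0}{\gamma_0\sqrt K}.$

Both bounds are half of those in the source paper, only because we estimate $\sum_k\gamma_k$ more closely.

### 5.3 Polyak stepsize

**Theorem 3** (**Polyak stepsize**). *Let $\gamma_k$ be given by (4).*

1. (**Nonsmooth case**). $\displaystyle \mathrm E[f(\hat w_K)-f(x_\star)]\le G\sqrt{\frac{BV_0}{K}}.$
2. (**Smooth case**). $\displaystyle \mathrm E[f(\hat w_K)-f(x_\star)]\le\frac{2LBV_0}{K}.$

## 6 Conclusion

These convergence guarantees for EF21-P rest on an affine identity and one estimate of the compressor's input. Once the Polyak stepsize is compared with a fixed schedule, a single summation proves all of them.

**Future work.** Our argument concerns one compression error. It would be useful to know whether the same identity shortens the analysis when every worker keeps its own error.

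## A Basic facts

For $p,q>0$, the triangle and Cauchy–Schwarz inequalities give

$$\|u+v\|^2\le\Big(\frac1p+\frac1q\Big)\big(p\|u\|^2+q\|v\|^2\big). \tag{8}$$

In both cases of Assumption 3,

$$\|g_k\|^2\le G^2+2L\Delta_k. \tag{9}$$

In the nonsmooth case this is the assumption itself. In the smooth case $x_\star$ minimizes $f_{i_k}$, so the quadratic upper bound for a function with $L$-Lipschitz gradient gives $f_{i_k}(x_\star)\le f_{i_k}(w_k-g_k/L)\le f_{i_k}(w_k)-\|g_k\|^2/(2L)$.

## B Proofs for EF21-P

Put $c=(1-\alpha)A$.

### B.1 Proof of Lemma 1

The map $x\mapsto\|x-x_\star\|^2-\|x-w_k\|^2$ is affine with gradient $2(w_k-x_\star)$. Hence

$$\|x_{k+1}-x_\star\|^2-\|x_{k+1}-w_k\|^2=\|x_k-x_\star\|^2-\|x_k-w_k\|^2-2\gamma_k\langle g_k,w_k-x_\star\rangle. \tag{10}$$

Apply (8) to $x_{k+1}-w_k=(x_k-w_k)-\gamma_kg_k$ with $p=1+A$ and $q=B$. By (5),

$$(1+c)\|x_{k+1}-w_k\|^2\le(1+A)\|x_k-w_k\|^2+B\gamma_k^2\|g_k\|^2. \tag{11}$$

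Add (10) and (11), and use the subgradient inequality $\langle g_k,w_k-x_\star\rangle\ge\Delta_k$:

$$\|x_{k+1}-x_\star\|^2+c\,\|x_{k+1}-w_k\|^2\le V_k-\varphi_k(\gamma_k).$$

We have $w_{k+1}-x_{k+1}=\mathcal C_k(v)-v$ for $v=x_{k+1}-w_k$. By (3), the expectation of $V_{k+1}$ over $\mathcal C_k$ is therefore at most the left-hand side. Averaging over $i_k$ proves the lemma. ∎

### B.2 Admissibility of the constants (6)

After clearing denominators, (5) is equivalent to $(A-c)(B-1-c)\ge(1+c)^2$. For the pair (6) we have $A-c=1/\lambda+c\theta$ and $B-1-c=\lambda+c/\theta$. Their product is

$$1+c^2+c\Big(\lambda\theta+\frac1{\lambda\theta}\Big)\ge(1+c)^2. \qquad ∎$$

### B.3 Proof of Lemma 2

The stepsize (4) maximizes $\varphi_k$ on $[0,\infty)$. This includes the case $g_k=0$, where $w_k$ minimizes $f_{i_k}$ and so $\Delta_k\le0$. Thus, under either stepsize rule, (9) gives

$$\varphi_k(\gamma_k)\ge\varphi_k(t_k)\ge2t_k(1-BLt_k)\Delta_k-BG^2t_k^2.$$

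Since $\mathrm E_k[\Delta_k]=f(w_k)-f(x_\star)\ge0$ and $t_k\le t_0$, Lemma 1 yields

$$\mathrm E_k[V_{k+1}]+2(1-BLt_0)\,t_k\big(f(w_k)-f(x_\star)\big)\le V_k+BG^2t_k^2.$$

All terms are nonnegative, so by induction they have finite expectations. Take expectations, sum over $k$ and drop $\mathrm E[V_K]\ge0$. Jensen's inequality for $f$ then gives (7). ∎

### B.4 Proof of Theorems 1–3

Recall that $L=0$ in the nonsmooth case and $G=0$ in the smooth case.

**Theorem 1.** Put $t_k=\gamma$ in (7).

**Theorem 2.** Put $t_k=\gamma_0/\sqrt{k+1}$ in (7). Every $t_k$ is at least $\gamma_0/\sqrt K$, so $\sum_kt_k\ge\gamma_0\sqrt K$. Also $\sum_kt_k^2\le2\gamma_0^2\log(K+1)$, because $\frac1j\le\frac2{j+1}\le2\log\frac{j+1}j$ for $j\ge1$. In the smooth case, $2(1-BLt_0)\ge1$.

**Theorem 3.** By (7) with $t_k=\gamma$, the Polyak iterates satisfy the bounds of Theorem 1 for every $\gamma$ allowed there. In the nonsmooth case, the infimum over $\gamma>0$ is $G\sqrt{BV_0/K}$. In the smooth case, $\gamma=1/(2BL)$ gives $2LBV_0/K$. ∎

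## C Necessity of condition (5)

This remark is not used above. It shows that the short argument gives up nothing in Lemma 1.

Fix any $A,B>0$, and put $c=(1-\alpha)A$ and $\sigma=\frac1{1+A}+\frac1B$. Take $d=n=1$ and

$$f(x)=|x|,\qquad \mathcal C_0(v)=(1-\sqrt{1-\alpha})\,v,\qquad w_0=1,\qquad x_0=1-\frac1{1+A},\qquad\gamma_0=\frac1B.$$

Then $g_0=1$ and $x_1-w_0=-\sigma$. Both (3) and the subgradient inequality hold with equality, so (10) gives

$$V_1-V_0+\varphi_0(\gamma_0)=(1+c)\sigma^2-\sigma.$$

The descent inequality requires this to be nonpositive. That means $\sigma\le1/(1+c)$, which is (5).
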